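# Information content of discretized Gaussian noise with a scrambled spectrum: an exact formula and its critical steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic law for the entropy of discretized Gaussian noise involves the values of the power spectrum, but not the frequencies at which they occur. We ask what those values alone imply for the exact theta-function model of Romeo, Gaztañaga, Barriga and Elizalde. For circulant covariances and any spectrum with integrable logarithm, we find the minimum over all orderings of the spectrum of the log-partition function per sample, in the limit of many samples. The formula holds at every discretization step and involves a single variational parameter. A self-similar scrambling of the frequencies attains it asymptotically, and differentiation gives the Shannon entropy of the scrambled model. For scrambled $f^{n_p}$ noise, the logarithmic law is exact below some positive step if and only if $n_p\le-1$, and the entropy vanishes above some finite step if and only if $n_p\ge1$. The entropy jumps at both transitions. For noise that is actually rounded, these entropies are lower bounds.

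**Keywords:** Information theory, signal compression, theta functions

## 1. Introduction

The cost of storing noise-dominated data without loss is set by their entropy. Romeo, Gaztañaga, Barriga and Elizalde [1] modelled $N$ noise samples, discretized with step $\Delta$, by restricting the Gaussian density to a grid and normalizing it. The normalizing constant $Z$ is a theta function. For fine grids they obtained the entropy per sample

$$h_{\log}=\ln\big(\sqrt{2\pi e}\,\sigma_e/\Delta\big),\tag{1.1}$$

up to exponentially small terms, where $\sigma_e^2$ is the geometric mean of the power spectrum. They interpreted the zero of (1.1) as a critical step beyond which no information survives.

Formula (1.1) is unchanged when the values of the spectrum are permuted among the frequencies. The exact $Z$ does change, because the grid lives in time and not in frequency. How small can $Z$ be made by such a permutation, and what is the entropy then? Can the corrections to (1.1) disappear altogether, and can a critical step really occur?

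We answer these questions for circulant covariances with log-integrable spectrum, as $N\to\infty$. Theorem 1 gives the minimum of $N^{-1}\ln Z$ and the entropy of the minimizing noise. Theorem 2 decides when that noise has critical steps. Among power laws, the borderline cases are $1/f$ noise and its reciprocal.

Earlier work is of three kinds.

* For rounded Gaussian processes, Geiger and Koch [2] found the leading term of the entropy as $\Delta\to0$. Magland [3] gives an approximation and a numerical method at finite $\Delta$.
* With a $1/f$ spectrum in its natural order, the model of [1] is a discrete Gaussian chain with inverse-square interaction. Duality and roughening in such chains were studied in [4, 5].
* Our formula has the form of the mean-field free energy of spin systems with randomly rotated couplings [6, 7, 8]. For Ising spins with Haar-distributed eigenvectors, the free energy is known at high temperature [9] and, by a recent preprint, at all temperatures [10].

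The last results need random eigenvectors. Stationarity fixes ours to be the Fourier modes, and our main task is to reach the mean-field value under this restriction, at every step. The basic tool is the lattice inequality of Regev and Stephens-Davidowitz [11].

Section 2 sets up the problem, and Section 3 builds the formula from the one-dimensional variable. Section 4 contains the theorems and examples, and Section 5 the conclusions. The longer calculations are in the appendices.

## 2. The basic ordering problem

Entropies are in nats. For a positive definite $N\times N$ matrix $A$, let $X\in\mathbb Z^N$ have the law

$$p(n)=\frac{e^{-n^\top An/2}}{Z(A)},\qquad Z(A)=\sum_{n\in\mathbb Z^N}e^{-n^\top An/2}.$$

Write $L(A)=\ln Z(A)$, and let $S(A)$ be the covariance of $X$. The model of [1] has $A=\Delta^2C^{-1}$, where $C$ is the covariance of the noise. Its Shannon entropy is

$$H=L+\tfrac12\operatorname{Tr}(AS)=L-\frac\Delta2\,\frac{\partial L}{\partial\Delta}.\tag{2.1}$$

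Thus $L$ determines $H$. It is itself the min-entropy $-\ln\max_np(n)$. Appendix C shows that $H$ never exceeds the entropy of the truly rounded noise.

Let $\langle\cdot\rangle$ denote the average over $\omega\in\mathbb R/2\pi\mathbb Z$. A *spectrum* is an even positive function $P$ with $\langle|\ln P|\rangle<\infty$. We put

$$\sigma_e^2=e^{\langle\ln P\rangle},\qquad a=\frac{\Delta^2}{P},\qquad T=\frac{2\pi\sigma_e^2}{\Delta^2}.$$

As in [1], covariances are diagonal in the discrete Fourier basis, that is, real symmetric circulants. The *symbol* of such a matrix is the step function equal to its $k$th eigenvalue on the arc of length $2\pi/N$ centred at $2\pi k/N$. A sequence of circulants *represents* a function if its symbols converge to that function in the distance

$$\operatorname{dist}(a,a')=\langle|\ln a-\ln a'|\rangle .$$

Averaging the logarithm over each arc always gives such a sequence. For the spectra of [1], so does sampling, with the zero mode given the value of its neighbour.

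If $A_N$ represents $a$, then $\psi(a)=\lim L(A_N)/N$ exists, depends only on $a$, and satisfies (Appendix B.1)

$$|\psi(a)-\psi(a')|\le\tfrac12\operatorname{dist}(a,a').\tag{2.2}$$

An *ordering* of a circulant is any real symmetric circulant with the same eigenvalues, counted with multiplicity. A *rearrangement* of $P$ is any spectrum with the same distribution of values. Neither operation changes (1.1).

## 3. One-dimensional Gaussian variable

For $N=1$ and $A=b>0$, the partition function and variance are

$$\vartheta(b)=\sum_{k\in\mathbb Z}e^{-bk^2/2},\qquad q(b)=\frac1{\vartheta(b)}\sum_{k\in\mathbb Z}k^2e^{-bk^2/2}.$$

For numbers, functions and matrices alike, write $b^*=4\pi^2b^{-1}$. Jacobi's identity and its derivative give

$$\vartheta(b)=\sqrt{2\pi/b}\;\vartheta(b^*),\qquad b\,q(b)+b^*q(b^*)=1.\tag{3.1}$$

In particular $0<bq(b)<1$. Our formula is

$$\boxed{\ \psi_*(a)=\sup_{b>0}F(a;b),\qquad F(a;b)=\ln\vartheta(b)-\tfrac12\big\langle\ln[1+q(b)(a-b)]\big\rangle .\ }\tag{3.2}$$

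It depends only on the distribution of the values of $a$. For a matrix $B$ we define $F(B;b)$ and $\psi_*(B)$ by averaging over eigenvalues.

Let $W(a,a')\le\operatorname{dist}(a,a')$ be the Wasserstein-1 distance between the distributions of $\ln a$ and $\ln a'$. The logarithm averaged in (3.2) is increasing and 1-Lipschitz in $\ln a$. Hence $\psi_*$ is nonincreasing in $a$, and

$$|\psi_*(a)-\psi_*(a')|\le\tfrac12W(a,a').\tag{3.3}$$

Also, $\psi_*(\Delta^2/P)$ is convex in $\Delta^2$, being a supremum of convex functions.

By (3.1), $1+q(b)(a-b)=(a/b)[1+q(b^*)(a^*-b^*)]$. Since $F\to0$ as $b\to\infty$, we obtain

$$\psi_*(a)=\tfrac12\ln T+\psi_*(a^*),\qquad \psi_*(a)\ge\max\{0,\tfrac12\ln T\}.\tag{3.4}$$

Under (2.1), the term $\frac12\ln T$ produces exactly $h_{\log}$. Thus $\psi_*(a^*)$ carries the whole correction to the logarithmic law.

## 4. Multidimensional case: stationary noise

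Below, $\kappa$ denotes constants that depend only on a spectral bound $\alpha\in(0,1)$.

### 4.1 Arbitrary covariance matrices

We first drop stationarity. The following is proved in Appendices A.3 and A.4.

**Proposition 1.** *For positive definite $N\times N$ matrices $A,B$,*

$$L(B)\ge L(A)-\tfrac12\ln\det\big[I+S(A)(B-A)\big].\tag{4.1}$$

*If $B\ge\alpha I$ and $O$ is a Haar-distributed orthogonal matrix, then*

$$Z(B)\ge e^{N\psi_*(B)},\qquad \mathbb E\,Z(O^\top BO)\le\kappa N^{3/2}e^{N\psi_*(B)}.\tag{4.2}$$

For white noise, (4.2) and the choice $b=a$ give $\psi_*=\ln\vartheta(a)$, the exact value. Jensen's inequality in the variable $\ln a$ then gives, for every spectrum,

$$\psi_*(a)\le\ln\vartheta\big(e^{\langle\ln a\rangle}\big).\tag{4.3}$$

Random rotations destroy stationarity. We use them only through the next inequality, which holds for every $A$.

**Corollary.** *If $a$ takes values in $[\alpha,1/\alpha]$ and $A$ is positive definite of size $N$, then*

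$$L(A)-\tfrac12\big\langle\ln\det[I+S(A)(a(\omega)I-A)]\big\rangle\le N\psi_*(a).\tag{4.4}$$

*Proof.* Choose $c_1,\dots,c_M\in[\alpha,1/\alpha]$ whose empirical distribution tends to that of $a$ as $M\to\infty$. By (4.2) and (3.3), some matrix $B$ with these eigenvalues has $L(B)\le M\psi_*(a)+o(M)$. Apply (4.1) to $A\otimes I_M$ and $I_N\otimes B$. Since $S(A\otimes I_M)=S(A)\otimes I_M$,

$$N\,L(B)\ge M\,L(A)-\tfrac12\sum_{j=1}^M\ln\det[I+S(A)(c_jI-A)].$$

Divide by $M$ and let $M\to\infty$. ∎

### 4.2 Scrambled spectra

**Theorem 1.** *Let $P$ be a spectrum, represented by circulants $C_N$, and let $a=\Delta^2/P$.*

*(a) For all orderings $C_N'$ of $C_N$ and all $\Delta>0$,*

$$\liminf_{N\to\infty}N^{-1}L\big(\Delta^2(C_N')^{-1}\big)\ge\psi_*(a).$$

*(b) There is one sequence of orderings for which the limit exists and equals $\psi_*(a)$ for every $\Delta>0$. Along it,*

$$\frac HN\longrightarrow h_*:=\psi_*-\frac\Delta2\,\frac{\partial\psi_*}{\partial\Delta}\tag{4.5}$$

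*wherever the derivative exists, hence for all but countably many $\Delta$.*

*(c) The infimum of $\psi(\Delta^2/P')$ over the rearrangements $P'$ of $P$ is $\psi_*(a)$.*

We call the noise in (b) *scrambled*.

**Replacing one band.** Fix an integer $m\ge2$. For a function $a'$ and a number $c>0$, define on $[-\pi,\pi]$

$$(\Phi_ca')(\omega)=\begin{cases}c,&|\omega|<\pi/m,\\ a'(m\omega),&\text{otherwise.}\end{cases}$$

This interleaves $m$ independent copies of a noise and then resets the lowest band. If $N$ is odd and $A$ is a circulant of size $N$, applying $\Phi_c$ to its symbol gives the symbol of a circulant $\Phi_cA$ of size $mN$. Define $\mathcal E$ by

$$L(\Phi_cA)=mL(A)-\tfrac12\ln\det[I+S(A)(cI-A)]+\mathcal E(A,cI).\tag{4.6}$$

The error $\mathcal E$ would vanish if the modes in the band were exactly Gaussian. We need to bound it when $N\to\infty$ at fixed $m$, where the central limit theorem does not suffice. The following is proved in Appendix B.2.

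**Proposition 2.** *Suppose that $c$ and the eigenvalues of $A$ lie in $[\alpha,1/\alpha]$, and that $m\ge m_0(\alpha)$. Then, for every odd $N$,*

$$\int_{-1}^1\max\{0,\mathcal E(e^tA,e^tcI)\}\,dt\le\kappa N/m.$$

**The scrambling.** Let $j(\omega)$ be the least $j\ge0$ for which $m^j\omega$ lies in $(-\pi/m,\pi/m)$ modulo $2\pi$. The set $\{j(\omega)=j\}$ is symmetric and has normalized measure $w_j=m^{-1}(1-m^{-1})^j$.

Draw $p_0,p_1,\dots$ independently from the distribution of the values of $P$, and set

$$P_m(\omega)=p_{j(\omega)},\qquad a_m=\Delta^2/P_m .$$

This random spectrum is self-similar:

$$a_m=\Phi_c\,a_m',\tag{4.7}$$

where $c=\Delta^2/p_0$, and $a_m'$, built from $p_1,p_2,\dots$, is a copy of $a_m$ independent of $c$.

*Proof of Theorem 1.* Part (a), and the inequality $\psi\ge\psi_*$, follow from (4.2) and (3.3).

For the converse we use a cavity-type argument. Suppose first that $a$ takes values in $[\alpha,1/\alpha]$, and let $a'$ be any even function with values in that interval. Represent $a'$ by circulants $A$ of odd size obeying the same bounds.

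In (4.6), write $mL(A)=(m-1)L(A)+L(A)$. Average over $c$ drawn from the distribution of $a$, and apply (4.4):

$$\mathbb E_cL(\Phi_cA)\le(m-1)L(A)+N\psi_*(a)+\mathbb E_c\,\mathcal E(A,cI).$$

Replace $(A,c)$ by $(e^tA,e^tc)$ and integrate over $0\le t\le\tau$, where $\tau\le1$. Divide by $mN$ and let $N\to\infty$. Proposition 2 and bounded convergence give

$$\int_0^\tau\mathbb E_c\,\psi(e^t\Phi_ca')\,dt\le\int_0^\tau\Big[\Big(1-\frac1m\Big)\psi(e^ta')+\frac1m\psi_*(e^ta)\Big]dt+\frac\kappa{m^2}.$$

Now take $a'=a_m'$ and average over it. By (4.7), the same expectation appears on both sides. Cancelling and multiplying by $m$ leaves

$$\int_0^\tau\mathbb E\,\psi(e^ta_m)\,dt\le\int_0^\tau\psi_*(e^ta)\,dt+\frac\kappa m .$$

With $\tau=m^{-1/2}$, the bounds (2.2) and (3.3) yield

$$\mathbb E\,\psi(a_m)\le\psi_*(a)+\kappa m^{-1/2}.\tag{4.8}$$

For general $a$, clip its values to $[\alpha,1/\alpha]$. The expected distance between $a_m$ and its clipped version equals the distance between $a$ and its clipped version, which tends to zero with $\alpha$. Hence $\limsup_m\mathbb E\,\psi(a_m)\le\psi_*(a)$ for every spectrum.

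In the other direction, $\psi(a_m)\ge\psi_*(a)-\frac12W(P_m,P)$. Let $\mu(x)$ be the distribution function of $\ln P$. Since $\sum w_j^2\le1/m$,

$$\mathbb E\,W(P_m,P)=\int\mathbb E\Big|\sum_jw_j1_{\{\ln p_j\le x\}}-\mu(x)\Big|\,dx\le\int\min\{m^{-1/2},2\mu(1-\mu)\}\,dx\to0 .$$

It follows that $\mathbb E|\psi(a_m)-\psi_*(a)|\to0$ for each $\Delta$. Along a subsequence we can therefore fix realizations such that $W(P_m,P)\to0$ and $\psi(a_m)\to\psi_*(a)$ for all rational $\Delta$. By (2.2) and (3.3), this convergence holds for all $\Delta$.

It remains to restore the exact values. The function $P_m$ is constant on each set $\{j(\omega)=j\}$, so an optimal coupling can be realized inside these sets. This gives a rearrangement of $P$ at distance $W(P_m,P)$ from $P_m$, which proves (c).

For (b), take circulants representing $P_m$. Put the eigenvalues of $C_N$ with $0<k<N/2$ in the same relative order as theirs, and copy them to $-k$. The remaining one or two modes contribute $o(1)$ to the distance. Monotone matching is optimal for $W$, so the distance between the two symbols tends to $W(P_m,P)$. Letting $m$ grow slowly enough with $N$ gives the required orderings. Finally, $L$ is convex in $\Delta^2$, so the derivatives of $L/N$ converge wherever the limit is differentiable. Then (2.1) gives (4.5). ∎

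### 4.3 Critical steps

As $\Delta$ grows, $\psi_*$ is nonincreasing and, by (3.4), $\psi_*-\frac12\ln T$ is nondecreasing. Define

$$\Delta_-=\sup\{\Delta:\psi_*=\tfrac12\ln T\},\qquad \Delta_+=\inf\{\Delta:\psi_*=0\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Then

$$h_*=h_{\log}\quad(\Delta<\Delta_-),\qquad h_*=0\quad(\Delta>\Delta_+).\tag{4.9}$$

Neither interval can be enlarged. For the second, this follows from $h_*\ge\psi_*$. For the first, note that $h_*-h_{\log}=\partial_T[T\psi_*(a^*)]$, and that $T\psi_*(a^*)\to0$ as $T\to\infty$ by (4.3).

**Theorem 2.** *For every spectrum, $\Delta_-\le\sqrt{2\pi}\,\sigma_e\le\Delta_+$, and*

$$\Delta_+<\infty\iff\liminf_{x\downarrow0}\frac{\langle\ln(1+x/P)\rangle}{x\ln(1/x)}>0,$$

$$\Delta_->0\iff\liminf_{x\downarrow0}\frac{\langle\ln(1+xP)\rangle}{x\ln(1/x)}>0 .$$

*Proof.* The inequalities follow from (3.4), which also gives

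$$\Delta_-(P)=2\pi/\Delta_+(1/P).\tag{4.10}$$

So it suffices to treat $\Delta_+$. Put

$$K(x)=\langle\ln(1+x/P)\rangle,\qquad r=\frac{q}{1-bq},\qquad G=2\ln\vartheta-\ln(1-bq),$$

where $\vartheta$ and $q$ are evaluated at $b$. Then $2F=G-K(\Delta^2r)$. Since $G>0$ and $K$ is an increasing bijection of $(0,\infty)$,

$$\Delta_+^2=\sup_{b>0}Q(b),\qquad Q(b)=K^{-1}(G)/r .\tag{4.11}$$

The function $Q$ is continuous. From $K(x)\ge\ln(x/\sigma_e^2)$ we get

$$Q(b)\le\sigma_e^2\,\vartheta^2/q\longrightarrow2\pi\sigma_e^2\qquad(b\to0).\tag{4.12}$$

As $b\to\infty$, we have $r\sim q\sim2e^{-b/2}$ and $G\sim bq\sim2r\ln(1/r)$. Let $\ell$ be the first lower limit in the theorem. Then $\liminf_{b\to\infty}K(\Delta^2r)/G=\Delta^2\ell/2$ for every $\Delta$, so

$$\limsup_{b\to\infty}Q(b)=2/\ell .\tag{4.13}$$

Thus $Q$ is bounded exactly when $\ell>0$. ∎

### 4.4 Examples

#### 4.4.1 Power-law spectra

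**Corollary.** *For $P\propto|\omega|^{n_p}$, we have $\Delta_+<\infty$ if and only if $n_p\ge1$, and $\Delta_->0$ if and only if $n_p\le-1$. In these cases $h_*$ jumps at the critical step. The ratio of that step to $\sigma_e$ tends to $\sqrt{2\pi}$ as $|n_p|\to\infty$.*

*Proof.* By (3.4) and (4.10), we need only consider $\Delta_+$. Normalize $P=(e|\omega|/\pi)^{n_p}$, so that $\sigma_e=1$.

* If $n_p<1$, then $K(x)\le x\langle1/P\rangle$, so $\ell=0$.
* If $n_p=1$, then $K(x)=(1+y)\ln(1+y)-y\ln y$ with $y=x/e$, so $\ell=1/e$.
* If $n_p>1$, then $K(x)\ge\langle\ln^+(x/P)\rangle=(n_p/e)\,x^{1/n_p}$ for $x\le e^{n_p}$, so $\ell=\infty$.

For $n_p\ge1$, the limit (4.13) is at most $2e<2\pi\le\Delta_+^2$. With (4.12), this shows that either $\Delta_+^2=2\pi$ or the supremum (4.11) is attained at some $b$. Accordingly, $\frac12\ln T$ or $F(a;b)$ is a lower bound for $\psi_*$ that vanishes at $\Delta_+$ with strictly negative slope. Hence $\psi_*$ has a corner there, and $h_*$ jumps.

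Given $\varepsilon>0$, (4.12) provides a $b_0$, independent of $n_p$, such that $Q\le2\pi+\varepsilon$ for $b\le b_0$. For $b\ge b_0$, both $r$ and $G/\sqrt r$ are bounded. The lower bound on $K$ then gives $K(r)\ge G$, that is $Q\le1$, once $n_p$ is large. ∎

For steep scrambled power laws, the transition therefore lies near $\sqrt{2\pi}\,\sigma_e$, well before the zero $\sqrt{2\pi e}\,\sigma_e$ of (1.1). This is also the threshold in Siegel's mean value $1+T^{N/2}$ for the theta function of a random lattice [12].

A numerical evaluation of (4.11), not used in any proof, gives $\Delta_+\approx2.68\,\sigma_e$ for $n_p=1$. By (4.10), $\Delta_-\approx2.34\,\sigma_e$ for $1/f$ noise.

**The natural order.** Scrambling is essential here. For an unscrambled power law, $\psi>\max\{0,\frac12\ln T\}$ at every step.

To see this, choose $k$ with $v=\langle|1-e^{i\omega}|^{2k}a\rangle<\infty$. Restrict $Z$ to the sublattice spanned by $N-k$ consecutive shifts of the coefficient vector of $(1-z)^k$. For any Gram matrix $B$, Jensen's inequality applied to the off-diagonal terms gives $Z(B)\ge\prod_j\vartheta(B_{jj})$. Hence $\psi(\min\{a,M\})\ge\ln\vartheta(v)$ for every $M$. By (2.2), $\psi(a)\ge\ln\vartheta(v)>0$. The same argument applies to $a^*$, and $\psi(a)=\frac12\ln T+\psi(a^*)$ by (A.1).

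#### 4.4.2 Mixed spectra

For $P\propto1+\omega_k/|\omega|$ with any knee frequency $\omega_k>0$, Theorem 2 gives $\Delta_->0$ and $\Delta_+=\infty$. Thus an arbitrarily weak $1/f$ component, once the spectrum is scrambled, removes all corrections to (1.1) on an interval of steps. Spectra bounded above and away from zero, such as the piecewise examples of [1], have $\Delta_-=0$ and $\Delta_+=\infty$.

## 5. Conclusions

In the theta-function model, the values of the spectrum determine the sharp lower bound (3.2) for the min-entropy per sample. Random rotations attain this bound asymptotically, and so does a permutation of the frequencies, which keeps the noise stationary. The Shannon entropy of the resulting noise is (4.5). It follows the logarithmic law exactly, or vanishes exactly, on the intervals (4.9), and Theorem 2 says when these are nonempty.

The minimized quantity is $\ln Z$. We do not claim that the same ordering minimizes the Shannon entropy at each individual step. Our orderings also depend on $N$ and come from a particular self-similar construction. We have not determined whether a uniformly random permutation gives the same limit.

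## A. Appendix: discrete calculations

### A.1 Jacobi's identity

Poisson summation gives

$$L(A)=L(A^*)-\tfrac12\ln\det(A/2\pi).\tag{A.1}$$

Differentiating, with $dL=-\frac12\operatorname{Tr}(S\,dA)$, we find

$$S(A)=A^{-1}-4\pi^2A^{-1}S(A^*)A^{-1},\qquad\text{so}\qquad0<S(A)<A^{-1}.\tag{A.2}$$

Let $\Lambda(u)=\ln\mathbb E\,e^{u\cdot X}$. Poisson summation also shows that a shifted Gaussian lattice sum is at most the centred one. Completing the square gives Banaszczyk's bound [13]

$$\Lambda(u)\le\tfrac12u^\top A^{-1}u.\tag{A.3}$$

### A.2 Duplication

This subsection recalls the inequality of [11] and the consequences we need.

Let $X'$ be an independent copy of $X$, and put $U=X+X'$ and $V=X-X'$. The pair $(U,V)$ ranges over the integer vectors with $U\equiv V\pmod2$, with weight $e^{-(U^\top AU+V^\top AV)/4}$. Hence *given their common class modulo 2, $U$ and $V$ are independent and identically distributed.*

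Let $\phi(w)$ be the conditional mean of $e^{w\cdot U/2}$ given the class. Then

$$e^{\Lambda(u)+\Lambda(v)}=\mathbb E\,\phi(u+v)\phi(u-v),\qquad \mathbb E\,\phi(w)^2=e^{\Lambda(w)}.$$

By Cauchy–Schwarz, $2\Lambda(u)+2\Lambda(v)\le\Lambda(u+v)+\Lambda(u-v)$. At second order in $v$ this reads $\nabla^2\Lambda(u)\ge S$. Therefore

$$R(u):=\Lambda(u)-\tfrac12u^\top Su\quad\text{is convex and nonnegative.}\tag{A.4}$$

Expanding $\nabla^2\Lambda(u)\ge S$ at $u=0$ shows that the joint cumulant of $u\cdot X,u\cdot X,v\cdot X,v\cdot X$ is nonnegative. Hence $\operatorname{Cov}((u\cdot X)^2,(v\cdot X)^2)\ge0$. By summation, any two positive semidefinite quadratic forms in $X$ have nonnegative covariance.

It follows that $S(A)$ is nonincreasing in $A$, and that mixed second derivatives of $L$ in positive semidefinite directions are nonnegative. For $D_1,D_2\ge0$ with $A-D_1>0$, integration over a rectangle gives

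$$L(A-D_1+D_2)+L(A)\le L(A-D_1)+L(A+D_2).\tag{A.5}$$

### A.3 The lower bounds in Proposition 1

We iterate the duplication, a familiar device in Gaussian extremal problems (compare [14]). Let $f(x)=e^{-x^\top(B-A)x/2}$. Let $Y_k$ be the sum of $2^k$ independent copies of $X$, divided by $2^{k/2}$, and let $Y_k'$ be an independent copy of $Y_k$. Then

$$f(Y_k)f(Y_k')=f\Big(\frac{Y_k+Y_k'}{\sqrt2}\Big)\,f\Big(\frac{Y_k-Y_k'}{\sqrt2}\Big).$$

Condition on the classes modulo 2 of the $2^k$ paired sums. The two arguments on the right become independent and identically distributed. Unconditionally, each has the law of $Y_{k+1}$. Jensen's inequality gives $(\mathbb Ef(Y_k))^2\ge(\mathbb Ef(Y_{k+1}))^2$.

By the central limit theorem and Fatou's lemma,

$$\frac{Z(B)}{Z(A)}=\mathbb Ef(Y_0)\ge\det[I+S(A)(B-A)]^{-1/2}.$$

The limiting Gaussian integral converges because $S^{-1}-A+B>0$ by (A.2). This proves (4.1). Taking $A=bI$ and optimizing over $b$ gives the first half of (4.2).

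### A.4 The average over rotations

This is a first-moment calculation. It uses elementary upper bounds for lattice points on spheres and for spherical integrals, whose asymptotics are in [15, 16].

By (A.2), $\mathbb E|X|^2\le N/\alpha$. So, for every rotation, the vectors with $|n|^2\le2N/\alpha$ supply at least half of $Z$. The origin contributes $1\le e^{N\psi_*(B)}$.

For an integer $k\ge1$, choose $b$ with $q=q(b)=k/N$, and put $\Sigma=1/q-b>0$. The shell $|n|^2=k$ has at most $\vartheta(b)^Ne^{bk/2}$ points. The expected weight of each point is $e^{\Sigma k/2}$ times the mean of $e^{-x^\top(B+\Sigma I)x/2}$ on the sphere of radius $\sqrt k$.

This spherical mean decreases with the radius. It is therefore at most the integral over $\mathbb R^N$ divided by the volume of the ball:

$$\frac{(2\pi)^{N/2}\,\Gamma(N/2+1)}{(\pi k)^{N/2}\det(B+\Sigma I)^{1/2}}\le\frac{\kappa\sqrt N\,(eq)^{-N/2}}{\det(B+\Sigma I)^{1/2}} .$$

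Since $(b+\Sigma)k=N$, the expected contribution of the shell is at most

$$\kappa\sqrt N\,\vartheta(b)^N\det[q(B+\Sigma I)]^{-1/2}=\kappa\sqrt N\,e^{NF(B;b)}.$$

Summing over $k\le2N/\alpha$ completes the proof of Proposition 1. ∎

## B. Appendix: Fourier-space calculations

### B.1 Existence of the limit

If $A$ is a symmetric circulant, so is $S(A)$. By (A.2), their eigenvalues satisfy $0<a_ks_k<1$. Since $dL=-\frac12\sum_ka_ks_k\,d\ln a_k$, the quantity $L/N$ is $\frac12$-Lipschitz in the distance between symbols.

Positive even trigonometric polynomials are dense in that distance. So it suffices to prove convergence when $A_N$ is obtained by sampling such a polynomial $a$.

In that case, $A_{N+M}$ and $A_N\oplus A_M$ differ in a bounded number of bounded entries. On the segment joining them, $S\le I/\min a$. Hence $L(A_{N+M})-L(A_N)-L(A_M)$ is bounded, and Fekete's lemma gives the limit. The Lipschitz bound passes to the limit, which gives (2.2).

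### B.2 Proof of Proposition 2

Split a vector of length $mN$ into its $m$ subsequences $x_l(j)=x(mj+l)$, $0\le l<m$. In these coordinates, $A^{\oplus m}$ is the circulant whose symbol is that of $A$ evaluated at $m\omega$.

Let $O_l^\top$ be the circulant of size $N$ that multiplies mode $k$ by $e^{2\pi ikl/(mN)}$, for $|k|<N/2$. It is real and orthogonal because $N$ is odd. Put

$$Jx=m^{-1/2}\sum_lO_lx_l .$$

Then $JJ^\top=I$ and $JA^{\oplus m}=AJ$. Moreover, $J^\top$ sends the $k$th Fourier mode of length $N$ to the $k$th mode of length $mN$. For a positive symmetric circulant $B$, define

$$\tilde A=A^{\oplus m}+J^\top(B-A)J,$$

$$\mathcal E(A,B)=L(\tilde A)-mL(A)+\tfrac12\ln\det[I+S(B-A)],\qquad S=S(A).$$

The matrix $\tilde A$ acts as $B$ on the range of $J^\top$ and as $A^{\oplus m}$ on its orthogonal complement. For $B=cI$ it is $\Phi_cA$. We prove the bound for all $B$ with eigenvalues in $[\alpha,1/\alpha]$. All $N\times N$ matrices below are circulants, so they commute.

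**Reduction to $B\le A$.** Take minima and maxima mode by mode. The determinant term splits additively, so (A.5) gives

$$\mathcal E(A,B)\le\mathcal E(A,\min\{A,B\})+\mathcal E(A,\max\{A,B\}).$$

Next, $(\tilde A)^*$ is the matrix built in the same way from $A^*$ and $B^*$. By (A.2),

$$I+S(A)(B-A)=BA^{-1}\big[I+S(A^*)(B^*-A^*)\big].$$

Together with (A.1) and $\det\tilde A=(\det A)^{m-1}\det B$, this shows that $\mathcal E(A,B)=\mathcal E(A^*,B^*)$.

Duality reverses the order of $A$ and $B$, and changes $t$ into $-t$. We may therefore assume $B=A-D$ with $D\ge0$. After decreasing $\alpha$ by a fixed factor, we may also assume that the spectral bounds hold for $e^tA$ and $e^tB$ whenever $|t|\le1$.

**A Gaussian representation.** Let $\mathbf X$ consist of $m$ independent copies of $X$, and let $u$ be a centred Gaussian vector with covariance $D$. Then

$$e^{L(\tilde A)-mL(A)}=\mathbb E\,e^{(J\mathbf X)^\top D(J\mathbf X)/2}=\mathbb E\exp\Big[\tfrac12u^\top Su+\sum_lR\big(O_l^\top u/\sqrt m\big)\Big].$$

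Absorb the quadratic term into the Gaussian law. This produces the factor $\det(I-SD)^{-1/2}$ and changes the covariance to $\Gamma=D(I-SD)^{-1}$. With $z$ a standard Gaussian vector,

$$\mathcal E(A,B)=\ln\mathbb E\,e^{\rho(z)},\qquad \rho(z)=\sum_lR\big(O_l^\top\Gamma^{1/2}z/\sqrt m\big).$$

In each mode, $s_k<1/a_k$ and $d_k/a_k\le1-\alpha^2$. The eigenvalues $\gamma_k$ of $\Gamma$ therefore satisfy

$$\gamma_k\le\alpha^{-3},\qquad \gamma_k(a_k^{-1}-s_k)=\frac{d_k/a_k-s_kd_k}{1-s_kd_k}\le\frac{d_k}{a_k}\le1-\alpha^2 .$$

By (A.3) and (A.4), $\rho$ is convex and $0\le\rho(z)\le\frac12(1-\alpha^2)|z|^2$.

**From an exponential moment to a mean.** For all $y$ and $z$, convexity gives

$$\rho(z)\le\alpha^2\rho\Big(\frac y{\alpha^2}\Big)+(1-\alpha^2)\,\rho\Big(\frac{z-y}{1-\alpha^2}\Big)\le\alpha^2\rho\Big(\frac y{\alpha^2}\Big)+\tfrac12|z-y|^2 .$$

We use Talagrand's Gaussian transport inequality in its dual form [17, 18]. It states that, for every nonnegative $g$ integrable under the standard Gaussian law,

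$$\mathbb E\exp\inf_y\{g(y)+\tfrac12|z-y|^2\}\le\exp\mathbb E\,g(z).$$

Hence $\mathcal E(A,B)\le\alpha^2\,\mathbb E\,\rho(z/\alpha^2)$.

Each argument of $R$ in $\rho(z/\alpha^2)$ is a centred Gaussian vector with covariance at most $\varepsilon I$, where $\varepsilon=\alpha^{-7}/m$. Adding an independent centred Gaussian vector cannot decrease the mean of a convex function. So

$$\mathcal E(A,B)\le m\,\mathbb E\,R(\sqrt\varepsilon\,z).$$

By Jensen's inequality and the monotonicity of $S$,

$$\mathbb E\,\Lambda(\sqrt\varepsilon\,z)\le\ln\mathbb E\,e^{\varepsilon|X|^2/2}=L(A-\varepsilon I)-L(A)\le\tfrac\varepsilon2\operatorname{Tr}S(A-\varepsilon I).$$

Here we take $m$ so large that $\delta=2\varepsilon/\alpha\le1$, which ensures $A-\varepsilon I\ge e^{-\delta}A$. Consequently,

$$\mathcal E(A,B)\le\tfrac12\alpha^{-7}\big[\operatorname{Tr}S(e^{-\delta}A)-\operatorname{Tr}S(A)\big].$$

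**Averaging over the step.** Put $\chi(t)=\operatorname{Tr}S(e^tA)$. This function is nonincreasing, and on $[-2,1]$ it lies between $0$ and $\kappa N$. Apply the last bound to $(e^tA,e^tB)$. Its right side is nonnegative, and

$$\int_{-1}^1[\chi(t-\delta)-\chi(t)]\,dt\le\delta\,\chi(-2)\le\kappa N/m .$$

This proves Proposition 2. ∎

## C. Appendix: rounding the continuous variable

Let $\xi$ be a centred Gaussian vector with covariance $A^{-1}$, that is, the noise in units of $\Delta$. Let $Y$ be $\xi$ rounded to the nearest integer vector.

Given $\xi$ modulo $\mathbb Z^N$, the conditional probability of the actual $Y$ is the reciprocal of $\sum_ne^{-n^\top An/2-n^\top A\xi}$. Using (A.4) and (2.1),

$$H(Y)\ge H(Y\mid\xi\bmod\mathbb Z^N)=L(A)+\mathbb E\,\Lambda(A\xi)\ge L(A)+\tfrac12\operatorname{Tr}(AS)=H .$$

Thus the entropy of the model of [1] is a lower bound for that of the rounded noise, for every positive definite covariance and every step.
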